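# How Many Players Must Err at Once? A Sharp Threshold for Noisy Best Response in Nash Separable Potential Games

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

In a potential game [3], best-response play can stall at a Nash equilibrium (N.E.) that is not a local maximum of the potential. Hicks and MacKenzie [1] call such equilibria elusive. Generalizing a theorem of Anigstein and Anantharam [2], they show that in a Nash separable game, small random mistakes almost surely carry the potential close to its maximum. In their model all $n$ players err together at the end of each round. They describe this timing as artificial, and they close by proposing that noise be added after each player's response.

This paper determines how far their timing can be relaxed. Suppose that the players move in round-robin order and that mistakes take effect after every $\ell$ moves. For non-degenerate mistakes, **the convergence theorem holds for all Nash separable games if and only if $\ell\ge n-1$**. The proposed improvement is therefore true for two players and false for three or more.

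The main result is the counterexample. For each $n\ge3$ it is a single polynomial potential on a product of polytopes, concave in each player's action. It traps play from all but an arbitrarily small fraction of the initial profiles, whatever the densities of the small mistakes. When each player errs on its own turn, the trap works for every order of play, including a random one, and no player ever faces a tie. We also show that such an example cannot be affine in each action. In the mixed extension of any finite exact potential game, round-robin play with small non-degenerate mistakes, drawn from densities after each move, settles at the level of a local maximum.

The closest earlier counterexample is Powell's [4], in which cyclic optimization over three coordinates approaches a loop. Grippo and Sciandrone [5] showed that with two blocks all limit points are stationary. On Powell's loop the gradient does not vanish, so some player could improve if called at the right moment, whereas our example defeats every order. Results on avoiding strict saddles [6] do not apply to it, because its elusive equilibria are degenerate. Recent bounded-noise counterexamples [7] concern subgradient steps of vanishing size on nonsmooth functions. For finite potential games, Swenson, Murray and Kar [8] treat continuous-time best response with generic payoffs. Our result for finite games allows arbitrary payoff ties, and its proof uses Selten's perturbed games [9].

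## 2 PRELIMINARIES

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of players. Each action set $A_i$ is a compact metric space, and $A=\times_i A_i$ carries the maximum metric $d$. The potential $V:A\to\mathbb R$ is continuous, with extreme values $V_{\min},V_{\max}$ and set of maximizers $X_{\max}$. Only best responses matter, so we take every player's utility to be $V$ and write

$$D_i(x_{-i})=\arg\max_{a\in A_i}V(a,x_{-i}).$$

This correspondence has a closed graph. Let $\Phi(x)$ be the set of profiles obtainable from $x$ when players $1,\dots,n$ best respond in turn. Following [1], $V$ is *Nash separable* if

1. every local maximum of $V$ is global;
2. the values of the suboptimal N.E. do not accumulate at $V_{\max}$;
3. for all $x\notin X_{\max}$ in some neighborhood of $X_{\max}$, every $x'\in\Phi(x)$ has $V(x')>V(x)$.

Time will count single moves.

**$\delta$-play.** Given $x[0]\in A$, for each $t=1,2,\dots$:

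1. A player $i_t$ replaces its action in $x[t-1]$ by a best response. The result is $\chi[t]$.
2. A set $T_t\subseteq N$ of players errs. The result $x[t]$ agrees with $\chi[t]$ outside $T_t$, and $d(x[t],\chi[t])\le\delta$.

Ties may be broken in any way that does not anticipate future mistakes.

The *noisy best response iteration with period $\ell$* ($\ell$-NBRI) is the $\delta$-play in which $i_t\equiv t\pmod n$ and

$$T_t=\{i_{t-\ell+1},\dots,i_t\}\ \text{ if }\ell\mid t,\qquad T_t=\varnothing\ \text{ otherwise}. \tag{1}$$

The iteration studied in [1] has $\ell=n$. The one proposed in its conclusions has $\ell=1$.

Random mistakes are *non-degenerate* if for each $\sigma>0$ there is $\pi(\sigma)>0$ such that, conditionally on the history up to $\chi[t]$,

$$\Pr\big(d(x_i[t],y_i)<\sigma\ \text{ for all }i\in T_t\big)\ge\pi(\sigma)\quad\text{whenever }d(y,\chi[t])<\delta. \tag{2}$$

This makes explicit the uniformity that the proof in [1] draws from continuity of the noise distribution. Independent uniform mistakes on compact convex action sets satisfy (2).

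A play *has bystanders* if, for every $t$, one of the following holds:

$$i_{t+1}\ne i_t\ \text{ and }\ T_t\cup\{i_t,i_{t+1}\}\ne N;\qquad\text{or}\qquad i_{t+1}=i_t\ \text{ and }\ T_t\subseteq\{i_t\}. \tag{3}$$

For $n\ge3$ this covers the $\ell$-NBRI with $\ell\le n-2$. It also covers every order of play with $T_t=\{i_t\}$.

The following fact adapts the first part of the proof in [1] to mistakes made in the middle of a round.

**Proposition 1:** Let $V$ be Nash separable and $\varepsilon>0$. There are $\varepsilon'\in(0,\varepsilon)$ and $\delta_0>0$ with the following property. In any round-robin $\delta_0$-play, if $V(\chi[t])\ge V_{\max}-\varepsilon'$ at some multiple $t$ of $n$, then $V(x[\tau])\ge V_{\max}-\varepsilon$ for all $\tau\ge t$.

**Proof:** Choose $\varepsilon'<\varepsilon$ so that $W=\{V\ge V_{\max}-\varepsilon'\}$ lies in the neighborhood of condition 3. It suffices to show, for small $\delta_0$ and $n\mid t$, that $\chi[t]\in W$ implies both $\chi[t+n]\in W$ and $V(x[\tau])\ge V_{\max}-\varepsilon$ for $t\le\tau<t+n$.

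Otherwise, take violating rounds with $\delta_0\to0$ and pass to a convergent subsequence. The limit is a noiseless round from some $x\in W$ to some $x'\in\Phi(x)$. Along it $V\ge V(x)>V_{\max}-\varepsilon$. Also $V(x')>V_{\max}-\varepsilon'$, by condition 3 or because $x\in X_{\max}$. These strict inequalities hold for nearby rounds, a contradiction. ∎

## 3 FAILURE OF THE NBRI IN THE PRESENCE OF BYSTANDERS

In the game below each player holds a *lock* and a *key*. The potential can be positive only if the keys fit the locks. Every setting of the locks admits a fitting key, and this is why there are no suboptimal local maxima. However, as long as one opponent's lock blocks another opponent's key, the mover prefers to set its own lock against all its opponents' keys. A mistake can change the keys of the erring players. The bystander's key stays blocked, so the next mover is in the same position.

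**Theorem 1:** Let $n\ge3$ and $\alpha>0$. There are polytopes $A_1,\dots,A_n$, a polynomial $V$, a number $\delta_0>0$, and a set $\Omega\subseteq A$ of relative volume at least $1-\alpha$ such that:

(a) $V$ is Nash separable and concave in each player's action, and $V_{\max}>1$.

(b) Consider any $\delta_0$-play that starts in $\Omega$, has bystanders, and whose mistaken actions lie in the relative interiors of the action sets. Every best response in this play is unique, and $V(x[t])<0$ for all $t$.

The interior condition holds almost surely whenever the mistakes have densities.

**Proof:**

*Step 1: The game.* Fix an integer $m\ge2n$ and put $S=\{1,\dots,m\}^n$. An action of player $i$ is a pair $(p_i,r_i)$. The lock $p_i$ is a probability vector on $\{1,\dots,m\}$. The key $r_i\in\mathbb R^S$ is nonnegative, with

$$R_i=\sum_{s\in S}r_i(s)\le1 .$$

Each $A_i$ has the Euclidean metric, and $e_a,e_s$ denote unit vectors. Set

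$$C=2n^2m^n,\qquad \kappa=\frac1{16C},\qquad \delta_0=4\kappa, \tag{4}$$

and fix an integer $q\ge2$ with $2^{-q}\le\kappa$.

When all keys are nonzero, let $\rho_i=r_i/R_i$ and define

$$H=\sum_{s\in S}\prod_{i\in N}p_i(s_i)\rho_i(s)^q,\qquad E_{ik}=\sum_{s\in S}p_i(s_i)\rho_k(s)^q,\qquad E_i=\sum_{k\ne i}E_{ik}, \tag{5}$$

$$g=CH-n-\sum_{i\in N}\big(E_i+\kappa|p_i|^2\big). \tag{6}$$

The function $G=(R_1\cdots R_n)^q\,g$ extends to a polynomial that is homogeneous of degree $q$ in each key. The potential is

$$V=G-KQ,\qquad Q=\sum_{i<k}|r_i-r_k|^2, \tag{7}$$

where $K>0$ is chosen in Step 2.

The quantity $E_{ik}\in[0,1]$ depends only on $p_i$ and $r_k$. For distinct $i,j,k$, the $s$-th term of $H$ is at most $p_i(s_i)\rho_k(s)^q\cdot p_j(s_j)\rho_i(s)^q$. Hence

$$H\le E_{ik}E_{ji}\le E_{ik}. \tag{8}$$

*Step 2: Concavity and uniqueness.* Fix $x_{-i}$. If some opponent's key is zero, then $V=-KQ$ is concave in $x_i$. Otherwise $G=\omega\Gamma$, where $\omega=\prod_{k\ne i}R_k^q\in(0,1]$ and

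$$\Gamma(p_i,r_i)=\langle p_i,a(r_i)\rangle+b(r_i)-\kappa R_i^q|p_i|^2 .$$

Here $b$ and the components of $a$ are homogeneous polynomials of degree $q$, with coefficients bounded independently of $x_{-i}$ and $K$. So there is a constant $L$, also independent of $x_{-i}$ and $K$, such that the second derivative in a direction $(v,w)$ satisfies

$$\Gamma''\le-2\kappa R_i^q|v|^2+LR_i^{q-1}|v||w|+L|w|^2\le-\kappa R_i^q|v|^2+\Big(L+\frac{L^2}{4\kappa}\Big)|w|^2 .$$

The second inequality uses $R_i^{q-1}\le R_i^{q/2}$. Since $Q''=2(n-1)|w|^2$, the choice $K=1+L+L^2/(4\kappa)$ gives

$$V''\le-\kappa\omega R_i^q|v|^2-|w|^2. \tag{9}$$

Thus $V$ is concave in $x_i$.

Suppose that all opponents' keys are nonzero. Replacing $r_i=0$ by $\tau r_k$, with $k\ne i$, changes $V$ by $2K\tau\sum_{l\ne i}\langle r_l,r_k\rangle+O(\tau^2)$. This is positive for small $\tau>0$, so a best response has a nonzero key. By (9), two best responses must have the same key, and then the same lock. We conclude that **against nonzero keys, the best response is unique and has a nonzero key.**

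*Step 3: Local maxima.* For $s\in S$, let $x^s$ be the profile with $p_i=e_{s_i}$ and $r_i=e_s$ for all $i$. Then

$$V(x^s)=g^*:=C-n^2-n\kappa>1 .$$

We show that every local maximum $x=(p,r)$ is one of these profiles.

Suppose that all keys are zero, so that $V(x)=0$. Choose $s$ with $p_i(s_i)\ge1/m$ for all $i$, and give every player the key $\tau e_s$. Then $Q=0$ and $g\ge Cm^{-n}-n^2-n\kappa>0$. So $V>0$ for arbitrarily small $\tau>0$, a contradiction.

Hence $r\ne0$. We have $V(p,\tau r)=\tau^{nq}G-\tau^2KQ$, and taking $\tau$ slightly below $1$ must not increase this. Therefore either $G>0$ or $G=Q=0$. In both cases all keys are nonzero and $g\ge0$, so $CH\ge n$.

The terms of $CH$ in which some $\rho_k(s)\le1/2$ sum to at most $C2^{-q}\le1/16$, for any locks. At most one $s$ has $\rho_k(s)>1/2$ for all $k$. So such an $s$ exists, and its term in $CH$ is at least $n-1/16$.

Put $\tau=1-p_i(s_i)$ and differentiate $g$ in the direction $e_{s_i}-p_i$. The distinguished term contributes at least $(n-1/16)\tau$. The rest of $CH$ is linear in $p_i$ with values in $[0,1/16]$, so it contributes at least $-\tau/16$. Likewise $-E_i$ contributes at least $-(n-1)\tau$, and $-\kappa|p_i|^2$ contributes at least $-2\kappa\tau$. The total is at least $(7/8-2\kappa)\tau$. Hence $\tau=0$, that is, $p_i=e_{s_i}$ for every $i$.

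With these locks,

$$G=C\prod_k r_k(s)^q-n(1+\kappa)\prod_kR_k^q-P(r),$$

where $P$ is a polynomial with nonnegative coefficients. Multiply all entries $r_k(u)$ with $u\ne s$ by a common factor slightly below $1$. This does not increase $Q$, and it strictly increases $G$ unless all those entries vanish. So $r_k=R_ke_s$ for all $k$, and

$$V=g^*\prod_kR_k^q-K\sum_{i<k}(R_i-R_k)^2 .$$

If $\min_kR_k<1$, slightly raising all the smallest $R_k$ together increases $V$. Therefore $x=x^s$.

It follows that $V_{\max}=g^*$, that $X_{\max}=\{x^s:s\in S\}$, and that condition 1 holds.

*Step 4: Conditions 2 and 3.* The profile $x^s$ is a vertex of $A$, and $\nabla Q(x^s)=0$. The derivatives of $V$ along the edges leaving this vertex are as follows.

| Direction | Derivative |
|---|---|
| $e_a-e_{s_i}$ in $p_i$, $a\ne s_i$ | $-C+n-1+2\kappa$ |
| $-e_s$ in $r_i$ | $-qg^*$ |
| $e_u-e_s$ in $r_i$, $u\ne s$ | $-q(C-n+1)$ |

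All are negative, and they remain negative near $x^s$. At a nearby profile, any player with $x_i\ne x_i^s$ therefore gains by moving toward $x_i^s$. So $X_{\max}$ has an open neighborhood $U$ on which $V>0$ and which contains no other N.E. Condition 2 follows by compactness.

Now let $x\in U\setminus X_{\max}$. All keys are nonzero because $V(x)>0$. If a round from $x$ does not raise $V$, then each mover's current action is already a best response. By Step 2 nobody moves, so $x$ is an N.E., a contradiction. This proves condition 3, and with it part (a).

*Step 5: Blocking is passed on.* Suppose that all keys are nonzero. For $i\ne k$, say that $i$ *blocks* $k$ if $E_{ik}\le8\kappa$. In that case $CH\le1/2$ by (8), so $V<0$.

We claim that if $i$ blocks $k$ and a third player $j$ best responds, then afterwards

$$E_j\le4\kappa. \tag{10}$$

The move leaves $E_{ik}$ unchanged and all keys nonzero. With everything else fixed at its new value, the new lock $p_j$ maximizes

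$$f(p_j)=CH-E_j-\kappa|p_j|^2 .$$

By (8), $CH\le8\kappa C\,E_{ji}\le E_j/2$. Hence $f(p_j)\le-E_j/2$.

On the other hand, some label $a\in\{1,\dots,m\}$ satisfies

$$\sum_{k'\ne j}\ \sum_{s:\,s_j=a}\rho_{k'}(s)\le\frac{n-1}m\le\frac12 .$$

A sum of $q$-th powers of nonnegative numbers is at most the $q$-th power of their sum. So the lock $e_a$ gives $E_j\le2^{-q}\le\kappa$, and $f(e_a)\ge-2\kappa$. Comparing the two bounds proves (10).

*Step 6: The trap.* Let $\Omega$ be the set of profiles in which all keys are nonzero and $\rho_k(s)\le1/2$ for all $k,s$. Under the uniform distribution on $A$, each $\rho_k$ is uniform on a simplex with $m^n$ vertices. So the complement of $\Omega$ has relative volume at most $nm^n2^{1-m^n}$, which is below $\alpha$ for large $m$. On $\Omega$ we have $E_{ik}\le2^{1-q}\le2\kappa$, so every player blocks every other.

We prove the following statement by induction on $t\ge1$:

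> At $x[t-1]$ all keys are nonzero, and there are distinct $i,k\ne i_t$ such that $i$ blocks $k$.

It holds for $t=1$ because $n\ge3$. Assume it for $t$, and write $j=i_t$. By Step 2, the best response of $j$ is unique and all keys are nonzero at $\chi[t]$. They remain nonzero at $x[t]$, since mistaken actions are interior.

If $i_{t+1}=j$, then by (3) only the action of $j$ has changed, and $i$ still blocks $k$.

Otherwise (3) supplies a player $k'\notin T_t\cup\{j,i_{t+1}\}$. By (10), $E_{jk'}\le4\kappa$ at $\chi[t]$. The mistakes leave $r_{k'}$ unchanged and alter each entry of $p_j$ by at most $\delta_0$. Since $\sum_s\rho_{k'}(s)^q\le1$, we get $E_{jk'}\le4\kappa+\delta_0=8\kappa$ at $x[t]$. So $j$ blocks $k'$, and neither of them is the next mover.

This completes the induction. Every $x[t]$ has a blocking pair, so $V(x[t])<0$. ∎

## 4 CONVERGENCE OF THE NBRI

Without a bystander the trap disappears. If all players but one err and the remaining player moves next, its best response is at least as good as any mistake it could have made. This observation lets the argument of [1] and [2] go through with a shorter period.

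**Theorem 2:** Let $V$ be Nash separable and $\ell\ge n-1$. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$ and all $x[0]$, the $\ell$-NBRI with non-degenerate mistakes satisfies

$$\liminf_{t\to\infty}V(x[t])\ge V_{\max}-\varepsilon\quad\text{almost surely}. \tag{11}$$

**Proof:** Take $\varepsilon'$ and $\delta_0$ from Proposition 1, and fix $\delta<\delta_0$. The compact set $Y=\{V\le V_{\max}-\varepsilon'/2\}$ contains no local maximum. So each $\chi\in Y$ has a point $y$ with $d(y,\chi)<\delta$ and $V(y)>V(\chi)$, and the same $y$ works in a neighborhood of $\chi$. A finite subcover gives $\gamma\in(0,\varepsilon'/2)$ and a measurable choice $y(\chi)$ with

$$d(y(\chi),\chi)<\delta,\qquad V(y(\chi))\ge V(\chi)+2\gamma\qquad(\chi\in Y).$$

For $\chi\notin Y$ put $y(\chi)=\chi$. Choose $\sigma>0$ so that $d(z,z')<\sigma$ implies $|V(z)-V(z')|<\gamma$.

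Let $\ell\mid t$ and $y=y(\chi[t])$. Call the mistake at time $t$ a *success* if $d(x_i[t],y_i)<\sigma$ for all $i\in T_t$. By (2), a success has conditional probability at least $\pi(\sigma)$.

Since $\ell\ge n-1$, the set $T_t$ contains every player except possibly the next mover $j$, who is free to choose $y_j$. So a success gives $V(\chi[t+1])\ge V(y)-\gamma$. The potential does not decrease before the next mistake, and therefore

$$V(\chi[\tau])\ge\min\{V(\chi[t])+\gamma,\ V_{\max}-\varepsilon'\}\qquad(t<\tau\le t+\ell). \tag{12}$$

Put $J=\lceil(V_{\max}-V_{\min})/\gamma\rceil+n$. By (12), a run of $J$ successes produces a multiple $\tau$ of $n$ with $V(\chi[\tau])\ge V_{\max}-\varepsilon'$. Each successive block of $J$ mistakes is such a run with conditional probability at least $\pi(\sigma)^J$. So a run occurs almost surely, and Proposition 1 gives (11). ∎

Applying Theorem 1 to uniform mistakes gives the exact threshold.

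**Corollary 1:** The conclusion of Theorem 2 holds for every $n$-player Nash separable game if and only if $\ell\ge n-1$.

We finally show that "concave" in Theorem 1 cannot be strengthened to "affine". In an affine game the noise can bring play to rest by repeating the same mistakes. It can then change those mistakes one player at a time.

For $t\ge n$, let $b[t]$ be the profile of the players' most recent intended best responses. In the $1$-NBRI, $d(b[t],x[t])\le\delta$.

**Theorem 3:** Let the $A_i$ be polytopes and let $V$ be affine in each player's action, as in the mixed extension of a finite exact potential game. There is $\delta_0>0$ with the following property. Consider the $1$-NBRI with $0<\delta<\delta_0$, any $x[0]$, and non-degenerate mistakes that have conditional densities. Almost surely, $V(b[t])$ is eventually constant and equal to the value of $V$ at a local maximum.

In particular, if $V$ has no suboptimal local maxima, then eventually $b[t]\in X_{\max}$, and (11) holds for all small $\delta$.

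**Proof:**

*Step 1: Reduction to vertices.* Work in the affine hull of each $A_i$. Call $a,a'\in A_i$ *equivalent* if $V(a,\cdot)=V(a',\cdot)$. Exchanging equivalent actions changes neither $V$ nor any player's best responses. Let $B_i$ contain one vertex from each equivalence class of vertices, and put $B=\times_iB_i$.

Two inequivalent vertices tie only on the zero set of a nonzero polynomial in $x_{-i}$. From move $n$ on, the opponents' actions have a joint density. So almost surely every intended action from then on is equivalent to an element of $B_i$. In particular, $V(b[t])$ lies in the finite set $V(B)$ for $t\ge2n$.

If $L$ is a Lipschitz constant of $V$, then

$$V(b[t])\ge V(\chi[t])-L\delta\ge V(x[t-1])-L\delta\ge V(b[t-1])-2L\delta .$$

Choose $\delta_0$ so that $2L\delta_0$ is smaller than every gap between distinct elements of $V(B)$. Then $V(b[t])$ is nondecreasing for $t\ge2n$, and so it is eventually constant. Let $\Lambda$ be the set of values of $V$ at its local maxima. It remains to show that $V(b[t])\in\Lambda$ infinitely often.

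*Step 2: Prescribed mistakes.* Fix $\eta\in(0,1)$ with $\eta\operatorname{diam}A<\delta$. For $s\in B$ and $\nu\in A$ put

$$y(s,\nu)=(1-\eta)s+\eta\nu,\qquad U_\nu(s)=V(y(s,\nu)). \tag{13}$$

Say that player $i$ *errs toward* $\nu_i$ if it plays $(1-\eta)a+\eta\nu_i$ when it intends $a$. Up to equivalence, play from $y(s,\nu)$ with such mistakes is noiseless best response in the finite common-payoff game $U_\nu$.

Call $\nu$ *generic* if $U_\nu(s)\ne U_\nu(s')$ whenever $s,s'\in B$ differ in exactly one coordinate. Each of these differences is a nonzero polynomial in $\nu$, so generic points exist. If $\nu$ is generic, the polynomials remain nonzero when $\nu_{-i}$ is held fixed. Hence $(\nu_i',\nu_{-i})$ is generic for a dense set of $\nu_i'$.

A *rest point* is a pair $(s,\nu)$ with $\nu$ generic and $s$ an N.E. of $U_\nu$. For generic $\nu$, every change of action strictly raises $U_\nu$, so play reaches a rest point in finitely many moves.

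A *transition* from a rest point $(s,\nu)$ is the following procedure. Wait for player $i$'s turn, replace $\nu$ by a generic $\nu'=(\nu_i',\nu_{-i})$, and continue until play reaches a rest point $(s',\nu')$. Then $U_{\nu'}(s')\ge U_{\nu'}(s)$.

*Step 3: From every rest point, finitely many transitions lead to some $(s,\nu)$ with $V(s)\in\Lambda$.* Let $Z\subseteq B\times A$ be the closure of the set of rest points reachable from the given one. Taking limits, and using the density in Step 2 and the finiteness of $B$, gives two properties of every $(s,\nu)\in Z$:

(i) $s_i\in D_i(y(s,\nu)_{-i})$ for all $i$.

(ii) For every $i$ and every $\nu'=(\nu_i',\nu_{-i})\in A$, there is $s'$ with $(s',\nu')\in Z$ and $U_{\nu'}(s')\ge U_{\nu'}(s)$.

Let $c$ be the maximum of $U_\nu(s)$ on $Z$, and let $F_i(\nu)$ be the smallest face of $A_i$ containing $\nu_i$. Call a pair in $Z$ *extremal* if it attains $c$ and, subject to this, maximizes $\sum_i\dim F_i(\nu)$. Fix an extremal pair $(s,\nu)$, and write $y=y(s,\nu)$, $F_i=F_i(\nu)$ and $F=\times_iF_i$.

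The set $D_i(y_{-i})$ is a face of $A_i$. Take any $\nu_i'$ in its relative interior. By (i) and (ii),

$$c\ge U_{\nu'}(s')\ge U_{\nu'}(s)=\max_aV(a,y_{-i})\ge V(y)=c .$$

So $y_i$ is a best response. This forces $\nu_i\in D_i(y_{-i})$, and hence $F_i\subseteq D_i(y_{-i})$. The pair $(s',\nu')$ also attains $c$, so extremality gives

$$F_i=D_i(y_{-i})\quad\text{for all }i. \tag{14}$$

In particular $s\in F$, and $(s',\nu')$ is again extremal, with the same faces.

Apply this argument to one coordinate after another. For each $\mu$ in the relative interior of $F$, we obtain $u\in B\cap F$ with $U_\mu(u)=c$. So the polynomial $\prod_{u\in B\cap F}(U_\mu(u)-c)$ in $\mu$ vanishes on the relative interior of $F$, and one of its factors vanishes identically there. For that $u$, the points $y(u,\mu)$ fill a relatively open subset of $F$. Therefore

$$V\equiv c\ \text{ on }F. \tag{15}$$

We check that $y$ is a local maximum. By (14), there is $\beta>0$ such that $V(w,y_{-i})\le c-\beta$ for every $i$ and every vertex $w$ of $A_i$ outside $F_i$. Given $z\in A$, write

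$$z_i=(1-\tau_i)f_i+\tau_iw_i,$$

where $f_i\in F_i$ and $w_i$ is a convex combination of those outside vertices. Take $\tau_i=0$ if $F_i=A_i$.

Since $V(z_i,y_{-i})\le c-\beta\tau_i$, we have $\tau_i\to0$ and $f_i\to y_i$ as $z\to y$. So for $z$ near $y$, the action $f_i$ is better than $w_i$ against every opponent profile near $y_{-i}$. Replacing the $z_i$ by the $f_i$ one at a time therefore never lowers $V$. By (15), $V(z)\le V(f)=c$.

Thus $V(s)=c\in\Lambda$. Because $B$ is finite, $s$ is the first coordinate of a reachable rest point. This proves Step 3.

*Step 4: Random mistakes.* Fix a generic $\nu^0$. By Steps 2 and 3, for each $s\in B$ there is a finite sequence of prescribed mistakes that leads from $y(s,\nu^0)$, at the start of a round, to an intended profile with value in $\Lambda$. Let $J$ bound the lengths of these finitely many sequences.

At every move in these sequences, one element of $B_i$ is strictly better than all the others. Hence there is $\sigma>0$ such that the intended actions are unchanged, up to equivalence, if every mistake lands within $\sigma$ of its prescribed point.

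Now start at the beginning of any round after time $2n$. Suppose that for one round each player errs toward $\nu_i^0$, to within $\sigma$. Play is then within $\sigma$ of a profile equivalent to some $y(s,\nu^0)$, and the sequence for that $s$ can follow. By (2), $V(b[t])$ visits $\Lambda$ within $n+J$ moves with conditional probability at least $\pi(\sigma)^{n+J}$. It therefore does so infinitely often, almost surely. ∎

## 5 CONCLUSIONS

The period between mistakes in the theorem of Hicks and MacKenzie can be shortened from $n$ moves to $n-1$, and no further. With three or more players, small mistakes by the mover alone can fail even for a polynomial potential that is concave in each action. In our example no order of play and no choice of noise densities helps. For mixed extensions of finite exact potential games, their proposed iteration does succeed, under the noise assumptions of Theorem 3.

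The counterexample has high degree and high-dimensional actions, and we have not tried to minimize either. We also leave open whether a finite game can defeat the periods $2\le\ell\le n-2$.
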